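# Tight Bounds for Graph Sparsification along the Regularization Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian smoothing is usually run many times on one signal, once for each candidate value of the regularization parameter. Calandriello et al. (2018) showed that an $\varepsilon$-spectral sparsifier reproduces all of these solutions with error of order $\varepsilon$. Such sparsifiers need $\Theta(n/\varepsilon^2)$ edges in the worst case. We determine how many edges the same guarantee requires when the sparsifier may depend on the signal and must preserve the spectrum only within a constant factor. For graphs with polynomially bounded weights, and for all $n$ and $\varepsilon$, the answer is, up to constants,

$$n\cdot\min\Big\{n,\ \log^2\tfrac1\varepsilon+\sqrt{\log n\cdot\log\big(1+\tfrac{1}{\varepsilon^2\log n}\big)}\Big\}.$$

In particular, on large graphs, knowing the signal improves $n/\varepsilon^2$ to $n/\varepsilon$ and no further. This lower bound comes from an unweighted torus with geometrically growing sides. The matching upper bound uses a determinant inequality for slowly varying functions on a graph.

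## 1 Introduction

Many learning methods use a graph to say which nodes should receive similar values. In *Laplacian smoothing* (Sadhanala et al., 2016), a noisy signal $y$ on $n$ nodes is replaced by $\hat f_\lambda=(I+\lambda L)^{-1}y$, where $L$ is the graph Laplacian. A good $\lambda$ is rarely known in advance, so the object of interest is the *regularization path* $(\hat f_\lambda)_{\lambda>0}$. Calandriello et al. (2018) proved that one sparsifier serves the whole path. In their experiments, the running-time gain comes from reusing it on the same signal while $\lambda$ is tuned.

We ask how small such a sparsifier can be. Three lines of work bear on this question.

*Spectral sparsifiers.* Sampling by effective resistances (Spielman & Srivastava, 2011), and its distributed version by Calandriello et al., keeps $O(n\log n/\varepsilon^2)$ edges. Batson et al. (2012) reach $O(n/\varepsilon^2)$, which is optimal for preserving all quadratic forms (Andoni et al., 2016; Carlson et al., 2019). These lower bounds use many test vectors and do not apply to a single signal.

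*Sketches for a fixed query.* One quadratic form of $L$, or of its pseudoinverse, can be estimated from about $n/\varepsilon$ words (Jambulapati & Sidford, 2018; Chu et al., 2018). This guarantee concerns a number, whereas a regularization path is a curve of vectors.

*Task-dependent sparsifiers.* Recent methods sample edges to preserve the propagation of given features (Sun et al., 2026) or dynamics on the graph (Fitz-Gibbon et al., 2026). Babecki et al. (2023) preserve chosen eigenpairs through linear equations on the weights. Combining such equations with low-rank approximation of resolvents (Beckermann & Townsend, 2017) gives $O(n\log(n/\varepsilon)\log(1/\varepsilon))$ edges for our problem. We know of no earlier superlinear lower bound for it.

**Contribution.** We find the optimal number of edges for the smoothing guarantee of Calandriello et al. on a given signal, among subgraphs that are constant-factor spectral sparsifiers. The main regimes are the following.

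| Accuracy | Edges per node, up to constants |
|---|---|
| $\varepsilon\ge(\log n)^{-1/2}$ | $1/\varepsilon$ |
| $e^{-(\log n)^{1/3}}\le\varepsilon\le1/\log n$ | $\sqrt{\log n\,\log(1/\varepsilon)}$ |
| $e^{-\sqrt n}\le\varepsilon\le e^{-(\log n)^{1/3}}$ | $\log^2(1/\varepsilon)$ |

Thus neither of the upper bounds above is tight in general. Our results concern size only. The construction uses an eigendecomposition and does not by itself speed up smoothing.

## 2 Background

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|f\|_L^2=f^\top Lf$. Logarithms are natural unless a base is shown, and all hidden constants are absolute.

### 2.1 Graphs and reweightings

Let $G$ have $n\ge2$ nodes, $m$ edges, weights $a_e>0$, and Laplacian $L=\sum_e b_eb_e^\top$, where $b_e=\sqrt{a_e}(\chi_u-\chi_v)$ for $e=(u,v)$. We allow $G$ to be disconnected and write $\nabla_ef=f(u)-f(v)$.

A reweighted subgraph $H$ has weights $(1+x_e)a_e$ with $x_e\ge-1$. We put

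$$\Delta=L_H-L=\sum_e x_eb_eb_e^\top,\qquad E=(L^+)^{1/2}\Delta\,(L^+)^{1/2}.$$

Then $H$ is an *$\eta$-spectral sparsifier* if $\|E\|\le\eta$.

### 2.2 Sparsification under linear equations

We use the following partial coloring theorem.

**Proposition 1** (Lau et al., 2025, building on Reis & Rothvoss, 2020). *There are constants $c,C>0$ with the following property. Let $A_1,\dots,A_m$ be positive semidefinite $n\times n$ matrices with $\sum_iA_i\preceq I$ and $m\ge Cn$. Every subspace of $\mathbb R^m$ of codimension at most $cm$ contains a vector $z\in[-1,1]^m$ that has at least $cm$ coordinates in $\{\pm1\}$ and satisfies $\|\sum_iz_iA_i\|\le C\sqrt{n/m}$.*

The usual iteration (Appendix B.1) gives the form we need.

**Lemma 1.** *Given $0<\eta\le1/2$ and $s$ homogeneous linear equations in $x$, some solution defines an $\eta$-spectral sparsifier with $O(s+n/\eta^2)$ edges and $\|x\|_\infty\le(2+m/n)^{O(1)}$.*

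## 3 Sparsification along the Path

### 3.1 $\varepsilon$-path sparsifiers

Let $\tilde f_\lambda=(I+\lambda L_H)^{-1}y$ be the solution computed on $H$.

**Definition 1.** An *$\varepsilon$-path sparsifier* of $(G,y)$ is a $\frac12$-spectral sparsifier $H$ such that

$$\|\tilde f_\lambda-\hat f_\lambda\|^2\le\varepsilon^2\,\lambda\hat f_\lambda^\top L\hat f_\lambda\qquad\text{for all }\lambda>0.\tag{1}$$

Up to a constant, Eq. 1 is the conclusion of Thm. 3 of Calandriello et al. with ridge parameter $\gamma=0$. We take $\gamma=0$ because the extra terms for $\gamma>0$ grow with $\lambda$. By their theorem, every $\varepsilon$-spectral sparsifier with $\varepsilon\le1/2$ is an $\varepsilon$-path sparsifier.

A single value of $\lambda$ is easy. The $n$ equations $\Delta\hat f_\lambda=0$ give zero error, so $O(n)$ edges suffice by Lem. 1. For the whole path, the number of edges per node is governed by

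$$\Psi(n,\varepsilon)=\log^2\frac1\varepsilon+\sqrt{\log n\cdot\log\Big(1+\frac1{\varepsilon^2\log n}\Big)}.$$

### 3.2 The construction

**The structure.** We expand $\tilde f_\lambda-\hat f_\lambda$ in $E$ and control the first-order term with $O(n\log^2(1/\varepsilon))$ equations. The remainder has order $\eta^2$, so $\eta=\sqrt\varepsilon$ already gives $O(n/\varepsilon)$ edges. Jambulapati & Sidford (2018) and Chu et al. (2018) use a $\sqrt\varepsilon$-approximation in the same way for quadratic forms.

**The remainder.** To go further, we nearly cancel the net flow of $\Delta\hat f_\lambda$ around each node. The path is approximated by about $q$ functions per octave of the spectrum, and cancelling all of them would cost about $q\log(n/\varepsilon)$ equations per node. However, near a typical node the gradients of the slowly varying functions have approximate rank only $O(q+\sqrt{q\log n})$. This follows from the next inequality.

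**Lemma 2.** *Let $\xi_1,\dots,\xi_J\in\mathbb R^n$ and $\beta_1,\dots,\beta_J>0$. There are numbers $\kappa_e\ge0$ with*

$$\sum_ea_e\kappa_e\le\sum_j\beta_j\|L\xi_j\|_1$$

*and the following property. Let $\mathcal N$ be a connected set of at most $Y$ edges with $\sum_{e\in\mathcal N}\kappa_e\le1/(36Y)$. Then every square submatrix $M$ of $(\nabla_e\xi_j)_{e\in\mathcal N,\,j\le J}$, with column set $\mathcal J$, satisfies*

$$|\det M|\prod_{j\in\mathcal J}\beta_j\le2n.$$

Informally, slowly varying functions with independent gradients act as the coordinates of a box, and this box must fit in a graph with $n$ nodes.

**Performance.** We prove the following in Appendix B.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. Every graph with weights in $[1,n/\varepsilon]$ has, for every signal, an $\varepsilon$-path sparsifier with $O(n\min\{n,\Psi(n,\varepsilon)\})$ edges. For arbitrary positive weights, $O(n/\varepsilon)$ edges suffice.*

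**Discussion.** Replacing the weight bound by a fixed power of $n/\varepsilon$ changes only the constants. We do not know whether the first bound holds for arbitrary weights.

Lem. 2 is a discrete, entropic relative of the optimal transport argument of Serre (2018). Benjamini et al. (2015) also use entropy to bound the number of independent harmonic functions. To apply the lemma, we cut a maximum spanning tree into small pieces, as in support-graph preconditioning (Bern et al., 2006).

## 4 Lower Bounds

We now show that Thm. 1 is tight for all $n$ and $\varepsilon$. The proofs are in Appendix A.

**Theorem 2.** *For all $n\ge2$ and $0<\varepsilon\le1/2$, there are an $n$-node graph with weights in $[1,n/\varepsilon]$ and a signal for which every $\varepsilon$-path sparsifier has $\Omega(n\min\{n,\Psi(n,\varepsilon)\})$ edges.*

### 4.1 One signal carries many eigenvectors

Different values of $\lambda$ isolate different frequencies of $y$. A path sparsifier must therefore nearly preserve each of them.

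**Lemma 3.** *There is a constant $C_0\ge1$ with the following property. Let $0<h\le1$, and let $y=\sum_jy_j$, where the $y_j$ are unit eigenvectors of $L$ with positive eigenvalues satisfying $|\log(\mu_i/\mu_j)|\ge h$ for $i\ne j$. Put $\zeta=\varepsilon e^{C_0/h}$. If $H$ satisfies Eq. 1, then for every $j$ there is a vector $z_j$ with*

$$\|z_j-y_j\|\le\zeta,\qquad\|L_Hz_j-\mu_jy_j\|\le\zeta\mu_j.$$

### 4.2 Nested cliques

On a graph with about $\log^2(1/\varepsilon)$ nodes, one signal can carry every nonconstant eigenvector. Its path then determines every weight to high accuracy.

**Proposition 2.** *For all sufficiently small $\varepsilon$ and all $n\ge2$, some $n$-node graph with weights in $[1,n/\varepsilon]$ and some signal require $\Omega(n\min\{n,\log^2(1/\varepsilon)\})$ edges.*

### 4.3 A torus with geometrically growing sides

The second example uses eigenvalues far below $\varepsilon$. Its signal contains one fast oscillation, which fixes the weighted degrees of $H$, and $d$ slow waves.

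The graph is designed so that the degrees determine the energy of each slow wave. If a node keeps few edges, they pull on it unevenly, and a small local correction lowers the energy of many waves. Lem. 3 forbids this. The same mechanism separates the arithmetic mean of a conductivity from its effective value in homogenization (Jikov et al., 1994).

**Proposition 3.** *There are constants $c,d_0>0$ with the following property. Suppose that $d\ge d_0$ is even and*

$$1/d\le h\le1,\qquad d\log d+d^2h\le c\log n,\qquad d\,\varepsilon e^{C_0/h}\le c.$$

*Then some simple unweighted graph on $n$ nodes and some signal require $\Omega(dn)$ edges.*

Taking $h=1$ gives $\Omega(n/\varepsilon)$ edges once $\log n\ge\varepsilon^{-2}$. By Thm. 1, every example requiring $\Omega(n/\varepsilon)$ edges within our weight range has $\log n=\Omega(\varepsilon^{-2})$.

Both propositions use the spectral condition in Def. 1 to control the weighted degrees of $H$ and $\|L_H\|$. We make no claim for subgraphs that satisfy Eq. 1 alone.

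## A Proofs of the lower bounds

### A.1 Proof of Lem. 3

**Step 1 (a rational filter).** Fix $j$ and write $\mu=\mu_j$ and $\mu_\pm=\mu e^{\pm h/3}$. Let $\mathcal S$ consist of all the $\mu_i$ together with $\mu_\pm$. The logarithms of its elements are $h/3$-separated. Hence, for $s\in\mathcal S$,

$$\prod_{\sigma\in\mathcal S\setminus\{s\}}\Big|\frac{s+\sigma}{s-\sigma}\Big|\le B:=\prod_{i\ge1}\coth^2\frac{ih}6\le\exp\Big(\frac{12}h\int_0^\infty\log\coth t\,dt\Big)=e^{O(1/h)}.$$

Define

$$r(t)=\frac{K\mu^2t}{(t+\mu)(t+\mu_+)(t+\mu_-)}\prod_{i\ne j}\frac{t-\mu_i}{t+\mu_i}=\frac{K\mu^2t}{(t-\mu)(t-\mu_+)(t-\mu_-)}\prod_{\sigma\in\mathcal S}\frac{t-\sigma}{t+\sigma},$$

with $K$ chosen so that $r(\mu)=1$. The first expression gives $|K|\le9B$ and $r(L)y=y_j$.

The function $r$ has simple poles and vanishes at infinity, so $r(t)=\sum_{s\in\mathcal S}c_s\,s/(s+t)$. We read the residues from the second expression. Since $(s+\mu_+)(s+\mu_-)\ge(s+\mu)^2$, we get $|c_s|\le18B^2\mu^2s/(s+\mu)^3$. Therefore

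$$\sum_s|c_s|\Big(1+\frac s\mu\Big)\le18B^2\sum_s\frac{\mu s}{(s+\mu)^2}=O(B^2/h).\tag{2}$$

**Step 2 (applying it to $H$).** We have $y_j=\sum_sc_s\hat f_{1/s}$. Put $z_j=\sum_sc_s\tilde f_{1/s}$ and $e_s=\tilde f_{1/s}-\hat f_{1/s}$. The equations defining the two solutions give $L_H\tilde f_{1/s}-L\hat f_{1/s}=-se_s$. Thus

$$z_j-y_j=\sum_sc_se_s,\qquad L_Hz_j-\mu y_j=-\sum_sc_s\,s\,e_s.$$

For every $\lambda$, separation gives $\lambda\|\hat f_\lambda\|_L^2=\sum_i\lambda\mu_i/(1+\lambda\mu_i)^2=O(1/h)$. By Eq. 1, $\|e_s\|=O(\varepsilon/\sqrt h)$. Both claims now follow from Eq. 2. ∎

### A.2 Proof of Prop. 2

Let $\ell=\log(1/\varepsilon)$, $h=2C_0/\ell$, and $k=\min\{n,\lfloor\ell^2/(16C_0)\rfloor\}$. For small $\varepsilon$ we have $h\le1$ and $k\ge2$. Moreover, $\zeta=\sqrt\varepsilon$ and $e^{-kh}\ge\varepsilon^{1/8}$.

For $2\le j\le k$, let $\Pi_j$ be $1/j$ times the Laplacian of the clique on $\{1,\dots,j\}$. These are nested orthogonal projections of rank $j-1$. Put $\mu_j=e^{-jh}$ and $\mu_{k+1}=0$. Then

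$$\sum_{j=2}^k(\mu_j-\mu_{j+1})\Pi_j$$

is the Laplacian of a complete graph with weights in $[\varepsilon^{1/8}/k,\,1]$ and nonzero eigenvalues $\mu_2,\dots,\mu_k$.

Let $G$ consist of $\lfloor n/k\rfloor$ copies of this graph and isolated nodes. Let $y_j$ be the unit vector that repeats the same $\mu_j$-eigenvector on every copy, and let $y=\sum_jy_j$.

For a path sparsifier, $\|L_H\|\le3/2$, so Lem. 3 gives $\|\Delta y_j\|\le3\zeta$. On each copy, these eigenvectors and the constant vector form an orthogonal basis. Hence the squared Frobenius norm of a diagonal block of $\Delta$, averaged over the copies, equals $\sum_j\|\Delta y_j\|^2\le9k\varepsilon$.

A missing edge contributes at least $\varepsilon^{1/4}/k^2$ to this squared norm. On average a copy therefore loses at most $9k^3\varepsilon^{3/4}\le1/2$ edges, and $H$ has $\Omega(nk)$ edges. Def. 1 is invariant under scaling all weights, so we can move them into $[1,n/\varepsilon]$. ∎

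### A.3 Proof of Prop. 3

**Step 1 (edge directions).** We claim that for some constant $c_1>0$ and all large even $d$, there are $\sigma_1,\dots,\sigma_d\in\{\pm1\}^d$, each summing to zero, such that

$$\#\{j:|\langle w,\sigma_j\rangle|\ge\|w\|/2\}\ge d/400\quad\text{whenever }w\text{ has at most }c_1d\text{ nonzero entries.}\tag{3}$$

We use the small-ball method (Lecué & Mendelson, 2017). Draw $\sigma$ by pairing the coordinates uniformly at random and giving each pair opposite random signs.

Let $w$ be a unit vector with at most $d/2$ nonzero entries. Given the pairing, $X=\langle w,\sigma\rangle$ is a Rademacher sum of variance at most $2$, so $\mathbb EX^4\le12$. Also,

$$\mathbb EX^2=1-\frac{(\sum_iw_i)^2-1}{d-1}\ge\frac12.$$

The Paley–Zygmund inequality gives $\mathbb P(|X|\ge1/2)\ge1/192$.

Let $s=\lfloor c_1d\rfloor$. For $s$-sparse $w$, the event $|X|\ge1/2$ is a union of two half-spaces in $s$ coordinates. Such events cut at most $M=\binom ds(2ed/(s+1))^{2(s+1)}$ subsets out of any $2d$ points. By the Vapnik–Chervonenkis (1971) inequality, $d$ independent samples estimate all their probabilities within $t$, except with probability $4Me^{-t^2d/8}$. For $t=1/400$, small $c_1$ and large $d$, this is less than $1$. Eq. 3 follows.

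**Step 2 (the graph and the signal).** Let $m_j=\lceil d^2e^{jh}\rceil$ and $\theta_j=2\pi/m_j$ for $1\le j\le d$. On the node set $\{0,1\}\times\prod_j\mathbb Z_{m_j}$, join $(0,p)$ to $(1,p+s_i)$ for $1\le i\le d$, where $s_i=(\sigma_1(i),\dots,\sigma_d(i))$.

The $s_i$ are distinct, by Eq. 3 applied to a difference of two basis vectors. The graph is therefore simple and $d$-regular. It has $e^{O(d\log d+d^2h)}\le n$ nodes. Take as many disjoint copies as fit, with $N\ge n/2$ nodes in total. The other nodes are isolated and carry zero signal.

Let $y_0$ equal $N^{-1/2}$ on side $0$ and $-N^{-1/2}$ on side $1$. For $j\ge1$, let $y_j=\sqrt{2/N}\cos(\theta_jp_j)$. These are unit vectors.

For a reweighting $H$, let $w_v\in\mathbb R^d$ list the weights of the edges at $v$, indexed by $i$, and let $d_v$ be their sum. Then $(L_Hy_0)(v)=2d_vy_0(v)$, and for $j\ge1$,

$$(L_Hy_j)(v)=d_v(1-\cos\theta_j)\,y_j(v)\pm\sqrt{2/N}\,\sin\theta_j\,\sin(\theta_jp_j)\,\langle w_v,\sigma_j\rangle,\tag{4}$$

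where the sign depends on the side of $v$.

In $G$ the last term vanishes. So the $y_j$ are eigenvectors of $L$, with $\mu_0=2d$ and $\mu_j=d(1-\cos\theta_j)$. For large $d$ we have $\mu_0\ge e\mu_1$, and $\log(\mu_j/\mu_{j+1})\ge2h-O(d^{-2})\ge h$ for $j\ge1$.

Let $y=\sum_{j=0}^dy_j$, and let $H$ be an $\varepsilon$-path sparsifier. Lem. 3 applies with $\zeta\le c/d$. The spectral condition gives $d/2\le d_v\le3d/2$ and $\|L_H\|\le3d$.

**Step 3 (the degrees fix the energies).** Lem. 3 for $j=0$ gives $\|L_Hy_0-2dy_0\|\le5d\zeta$. Hence

$$\frac1N\sum_v|d_v-d|\le\tfrac52\,d\zeta.$$

Fix $j\ge1$ and write $\theta=\theta_j$. If $\alpha-\alpha'=\pm\theta$, then

$$(\cos\alpha-\cos\alpha')^2=(1-\cos\theta)\Big(1-\frac{\cos2\alpha+\cos2\alpha'}{2\cos\theta}\Big).$$

So there is a function $\psi$ on the nodes, with $|\psi|\le3(1-\cos\theta)/N$, such that $(\nabla_ey_j)^2=\psi(u)+\psi(v)$ on every edge $e=(u,v)$. It follows that

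$$y_j^\top L_Hy_j=\mu_j+\sum_v\psi(v)(d_v-d)\le(1+8\zeta)\mu_j.$$

**Step 4 (the edges at a node must balance).** Lem. 3 also gives $y_j^\top L_Hz_j\ge(1-\zeta)\mu_j$ and $z_j^\top L_Hz_j\le(1+\zeta)^2\mu_j$. With Step 3, this yields $\|y_j-z_j\|_{L_H}^2\le13\zeta\mu_j$. Since $\|L_H\|\le3d$ and $\|L_Hz_j\|\le2\mu_j$,

$$\|L_Hy_j\|^2=O(d\zeta\mu_j+\mu_j^2).$$

The first term of Eq. 4 has norm at most $\frac32\mu_j$, so the second term obeys the same bound. We divide by $\sin^2\theta_j\ge\mu_j/d$, use $\mu_j=O(d^{-3})$, and sum over $j$:

$$\frac1N\sum_v\sum_{j=1}^d\sin^2(\theta_jp_j)\,\langle w_v,\sigma_j\rangle^2=O\big(d^3\zeta+d^{-1}\big).\tag{5}$$

**Step 5 (few edges cannot balance).** Suppose that $H$ has at most $c_1dN/8$ edges. Then at least $3/4$ of the $N$ nodes keep at most $c_1d$ edges.

Let $\delta=10^{-4}$. For each $j$, at most a fraction $\delta+2/m_j$ of the nodes have $|\sin(\theta_jp_j)|<\delta$. By Markov's inequality, at least $3/4$ of the nodes have at most $d/800$ such indices $j$.

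At least half of the nodes have both properties. For such a node, Eq. 3 and $\|w_v\|^2\ge d_v^2/d\ge d/4$ show that the inner sum in Eq. 5 is at least $(d/800)\,\delta^2d/16$. The left side of Eq. 5 is therefore $\Omega(d^2)$, while the right side is $O(cd^2+d^{-1})$. This is a contradiction for small $c$ and large $d_0$. ∎

### A.4 Proof of Thm. 2

Let $\ell=\log(1/\varepsilon)$, $A=\log(1+1/(\varepsilon^2\log n))$, and $R=\sqrt{A\log n}$, so that $\Psi=\ell^2+R$.

A path graph requires $n-1$ edges. Together with Prop. 2, this proves the theorem when $R\le\ell^2$ or $R$ is bounded by a constant. So assume that $R>\ell^2$ and that $R$ is large. Then $A=O(\ell)=O(\sqrt R)$, and $\log n=R^2/A=\Omega(R^{3/2})$.

Choose $d=2\lfloor c'R\rfloor$ for a small constant $c'$, and $h=\min\{1,4C_0/A\}$. For large $R$ we have $d\ge d_0$, $h\ge1/d$, and $d\log d\le\frac c2\log n$. Moreover,

$$d^2h\le16C_0c'^2\log n,\qquad d\,\varepsilon e^{C_0/h}\le2c'e^{C_0}\,e^{A/4}\sqrt{\frac A{e^A-1}}=O(c').$$

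For small $c'$, Prop. 3 applies and gives $\Omega(nR)$ edges. ∎

## B Proof of the upper bound

### B.1 Proof of Lem. 1

Let $v_e=(L^+)^{1/2}b_e$, so that $\sum_ev_ev_e^\top\preceq I$. We maintain multipliers $t_e=1+x_e$, initially equal to $1$. Let $M=C'(s+n/\eta^2)$ for a large constant $C'$.

While the support of $t$ has size $m'>M$, apply Prop. 1 to the matrices $\frac12t_ev_ev_e^\top$ on that support. Use the subspace of those $z$ for which $(t_ez_e)_e$ solves the equations. After possibly negating $z$, at least $cm'/2$ of its coordinates equal $-1$. Replace $t_e$ by $t_e(1+z_e)$.

The support shrinks geometrically, so the errors $2C\sqrt{n/m'}$ sum to $O(\sqrt{n/M})\le\eta$. In particular, $\sum_et_ev_ev_e^\top\preceq2I$ holds throughout, as each application requires. There are $O(\log(2+m/n))$ rounds, and each at most doubles a multiplier. ∎

### B.2 Proof of Lem. 2

**Step 1 (a density for each node).** Let $p$ be uniform on $\prod_j[-\beta_j,\beta_j]$, and write $\xi(v)=(\xi_j(v))_j$. Choose $c\in\mathbb R^n$ to minimize

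$$\mathbb E\log\sum_ue^{\langle p,\xi(u)\rangle+c_u}\quad\text{subject to}\quad\sum_uc_u=0.$$

A minimizer exists because the objective is at least $\max_uc_u$ minus a constant. Put

$$\pi_v(p)=n\,\frac{e^{\langle p,\xi(v)\rangle+c_v}}{\sum_ue^{\langle p,\xi(u)\rangle+c_u}}.$$

Stationarity says that $\mathbb E\pi_v$ does not depend on $v$. Thus $\mathbb E\pi_v=1$ and $0<\pi_v\le n$.

Let $\bar p(v)=\mathbb E[p\,\pi_v]$. For $e=(u,v)$, define

$$\kappa_e=\mathbb E\Big[(\pi_u-\pi_v)\log\frac{\pi_u}{\pi_v}\Big]=\langle\bar p(u)-\bar p(v),\,\xi(u)-\xi(v)\rangle.$$

Since $|\bar p_j(v)|\le\beta_j$, we have $\sum_ea_e\kappa_e=\sum_j\bar p_j^\top L\xi_j\le\sum_j\beta_j\|L\xi_j\|_1$.

**Step 2 (comparing volumes).** Pinsker's inequality gives $\mathbb E|\pi_u-\pi_v|\le\sqrt{\kappa_e}$. By Cauchy–Schwarz, $\Sigma=\sum_{(u,v)\in\mathcal N}|\pi_u-\pi_v|$ has expectation at most $1/6$.

Fix a node $o$ of $\mathcal N$, and let $\mathcal A$ be the event $\Sigma\le\pi_o/3$. Then $\mathbb E[\pi_o\mathbf 1_{\mathcal A^c}]\le3\,\mathbb E\Sigma\le1/2$. Since $\pi_o\le n$, we get $\mathbb P(\mathcal A)\ge1/(2n)$.

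On $\mathcal A$, connectivity gives $\pi_u/\pi_o\in[2/3,4/3]$ for every node $u$ of $\mathcal N$. Hence $|\langle p,\nabla_e\xi\rangle+\nabla_ec|\le\log2<1$ for all $e\in\mathcal N$.

Suppose that $\det M\ne0$, and condition on the coordinates of $p$ outside $\mathcal J$. These inequalities confine the remaining coordinates to a set of volume at most $2^{|\mathcal J|}/|\det M|$. Therefore $\mathbb P(\mathcal A)\le1/(|\det M|\prod_{j\in\mathcal J}\beta_j)$, which proves the lemma. ∎

### B.3 Approximating the path

Let $P_b$ be the spectral projection of $L$ on the band $[2^b,2^{b+1})$, for $b\in\mathbb Z$. Given $\lambda$ and an integer $q\ge1$, we approximate $1/(1+\lambda t)$ on this band by

- the constant $1$, if $\lambda2^{b+1}\le2^{-q}$;
- the function $1/(\lambda t)$, if $\lambda2^b\ge2^q$;
- its Taylor polynomial of degree $q-1$ at $t=2^{b+1}$, otherwise.

In each case the relative error is at most $2^{-q}$. In the last case this holds because the Taylor series is geometric with ratio in $[0,1/2]$.

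Applying these functions of $L$ to $P_by$ and summing over $b$ gives a vector $\bar f_{\lambda,q}$ with

$$\|\hat f_\lambda-\bar f_{\lambda,q}\|_L\le2^{-q}\|\hat f_\lambda\|_L.\tag{6}$$

Its component in band $b$ lies in $W_b=\operatorname{span}\{L^+P_by,\,P_by,\,\dots,\,L^{q-1}P_by\}$. This space has dimension at most $q+1$ and does not depend on $\lambda$.

### B.4 Cancelling the flow

The next lemma makes $\Delta\bar f_{\lambda,q}$ small in the norm that defines ridge effective resistances at $\gamma=1/\lambda$.

**Lemma 4.** *Let $\Lambda\ge2^q$, and let $G$ be connected with $m\le\Lambda n$. Suppose that its nonzero eigenvalues meet at most $\Lambda$ intervals $[2^b,2^{b+1})$, and that the same holds for the weights of a maximum spanning tree. Then there are $O(n(q\log\Lambda+\sqrt{q\log n}))$ homogeneous linear equations whose solutions with $\|x\|_\infty\le\Lambda$ satisfy*

$$\|(L+\lambda^{-1}I)^{-1/2}\Delta\bar f_{\lambda,q}\|\le O(1/\Lambda)\,\|\bar f_{\lambda,q}\|_L\qquad\text{for all }\lambda>0.$$

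*Proof.* Put $Y=\Lambda^4$ and $Z=\Lambda^{20}$. Let $\xi_1,\dots,\xi_J$ be a union of $L$-orthonormal bases of the spaces $W_b$, so that $J\le(q+1)\Lambda\le\Lambda^2$. If $\xi_j\in W_b$, write $t_j=2^b$. Then $\|L\xi_j\|_1\le\sqrt{2nt_j}$.

**Step 1 (small cuts).** Let $F$ be a maximum spanning tree, and call the sum of the unweighted degrees in $G$ of a node set its *volume*. Root $F$ anywhere. Repeatedly take a deepest node whose remaining subtree has volume above $Y$, call it a *hub*, and remove that subtree. There are at most $2m/Y$ hubs, and each component of $F$ without the hubs has volume at most $Y$.

Identify all hubs and take a maximum spanning tree $F^*$ of the resulting graph. Running Kruskal's algorithm in the same order ensures $F^*\subseteq F$. In $G$, the set $F^*$ is a forest with one hub per tree, and we root each tree at its hub. If there is no hub, we keep $F^*=F$ with its root.

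Let $U_v$ be the set of descendants of $v$ in $F^*$, including $v$. For a non-root $v$, let $v^+$ be its parent. Let $\omega_v$ be the power of two for which the edge $(v,v^+)$ has weight in $[\omega_v,2\omega_v)$. The sets $U_v$ of non-root nodes have two properties:

- Each has volume at most $Y$, and each edge touches at most $2Y$ of them.
- By maximality of $F^*$, no edge leaving $U_v$ is heavier than $(v,v^+)$.

Let $\partial_v$ consist of the edges leaving $U_v$ with weight at least $\omega_v/Z$, oriented outward. Define

$$\Phi_v(f)=\sum_{e\in\partial_v}x_ea_e\nabla_ef.$$

The same sum over all edges leaving $U_v$ equals $\mathbf 1_{U_v}^\top\Delta f$.

Let $\mathcal N_v$ consist of $\partial_v$ and the forest paths from its inner endpoints to $v$. This is a connected set of at most $Y$ edges, all touching $U_v$. By the second property, applied to the nodes on these paths, all its edges have weight at least $\omega_v/Z$.

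**Step 2 (the equations).** For each hub $o$, each $j$, and each value $\omega$ taken by the $\omega_v$, impose

$$\mathbf 1_{U_o}^\top\Delta\xi_j=0,\qquad\sum_{v:\ v^+=o,\ \omega_v=\omega}\mathbf 1_{U_v}^\top\Delta\xi_j=0.\tag{7}$$

These are at most $(2m/Y)(\Lambda+1)J\le4n$ equations.

Now fix a non-root $v$. Call $j$ *slow* if $t_j\le\omega_v/Z^6$, and *fast* if $t_j\ge\omega_vZ^2$. For each of the other $O(q\log\Lambda)$ indices, impose $\Phi_v(\xi_j)=0$. For the fast indices, impose the single equation

$$\Phi_v\Big(\sum_{b:\ 2^b\ge\omega_vZ^2}L^+P_by\Big)=0.$$

For the slow indices, let $\tau=1/(Z\sqrt{\omega_vn})$. Run Gaussian elimination on the matrix $(\nabla_e\xi_j)_{e\in\partial_v,\,j\text{ slow}}$, pivoting as long as some remaining entry exceeds $\tau$ in absolute value. Suppose it stops after $r_v$ pivots.

The pivot submatrix then has determinant at least $\tau^{r_v}$ in absolute value. Every column differs from a combination of the pivot columns by at most $\tau$ in each entry. Impose $\Phi_v(\xi_j)=0$ for the $r_v$ pivot columns. It follows that

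$$|\Phi_v(\xi_j)|\le Y\cdot\Lambda\cdot2\omega_v\cdot\tau=\frac{2Y\Lambda}Z\sqrt{\frac{\omega_v}n}\qquad\text{for every slow }j.\t ag{8}$$

**Step 3 (counting the pivots).** Fix one of the at most $\Lambda$ values $\omega$ of $\omega_v$. Apply Lem. 2 to the corresponding slow functions, with $\beta_j=\omega\sqrt{n/t_j}/Z^2$. This gives $\sum_ea_e\kappa_e\le\sqrt2\,\Lambda^2\omega n/Z^2$. By Step 1,

$$\sum_{v:\ \omega_v=\omega}\ \sum_{e\in\mathcal N_v}\kappa_e\le2Y\,\frac Z\omega\sum_ea_e\kappa_e\le\frac{3Y\Lambda^2n}Z.$$

So at most $108Y^2\Lambda^2n/Z=108n/\Lambda^{10}$ of these nodes violate the hypothesis of Lem. 2. Over all values of $\omega$, such nodes contribute $O(n)$ pivots, because $r_v\le J$.

For every other node, Lem. 2 shows that the pivot columns satisfy $\prod_j(\beta_j\tau)\le2n$. Here $\beta_j\tau=\sqrt{\omega/t_j}/Z^3$. This number is at least $1$ and grows by a factor $\sqrt2$ from each slow band to the next lower one. Each band has at most $q+1$ indices, so

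$$\frac12\sum_{i=0}^{r_v-1}\Big\lfloor\frac i{q+1}\Big\rfloor\le\log_2(2n).$$

Thus $r_v=O(q+\sqrt{q\log n})$, and the total number of equations is as claimed.

**Step 4 (flow through the cuts).** Fix $\lambda$, and let $f$ be $\bar f_{\lambda,q}$ rescaled so that $\|f\|_L=1$; the zero vector needs no argument. The coefficients of $f$ in the basis $(\xi_j)$ have $\ell_1$ norm at most $\sqrt J\le\Lambda$.

Put $\rho_v=\mathbf 1_{U_v}^\top\Delta f$. For a non-root $v$, let $Q_v$ be the sum of $a_e(\nabla_ef)^2$ over the edges leaving $U_v$. Then $\sum_vQ_v\le2Y$, and Cauchy–Schwarz gives

$$\rho_v^2\le2Y\Lambda^2\omega_vQ_v,\qquad(\rho_v-\Phi_v(f))^2\le Y\Lambda^2\omega_vQ_v/Z.$$

Call a non-root $v$ *strong* if $\lambda\omega_v\ge1/Z$, and *weak* otherwise. If $v$ is strong, every fast band has $\lambda2^b\ge Z\ge2^q$. The fast part of $f$ is then a multiple of the vector in the single fast equation. So only slow indices contribute to $\Phi_v(f)$, and Eq. 8 gives $\Phi_v(f)^2\le4Y^2\Lambda^4\omega_v/(nZ^2)$. Altogether,

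$$\sum_{v\text{ strong}}\frac{\rho_v^2}{\omega_v}+\lambda\sum_{v\text{ weak}}\rho_v^2=O\Big(\frac{Y^2\Lambda^2}Z\Big)=O(\Lambda^{-10}).\tag{9}$$

**Step 5 (duality).** Every $\phi\in\mathbb R^n$ can be written as

$$\phi=\sum_{o\text{ root}}\phi(o)\mathbf 1_{U_o}+\sum_{v\text{ non-root}}(\phi(v)-\phi(v^+))\mathbf 1_{U_v}.$$

Each root has $\rho_o=0$, by Eq. 7 or, if there is no hub, because $\mathbf 1^\top\Delta=0$. Hence

$$\phi^\top\Delta f=\sum_{v\text{ non-root}}(\phi(v)-\phi(v^+))\rho_v.$$

By Eq. 9, the strong nodes contribute at most $O(\Lambda^{-5})\|\phi\|_L$.

Among the weak nodes, the terms $\phi(v^+)\rho_v$ in which $v^+$ is a hub cancel by Eq. 7, since weakness depends only on $\omega_v$. Every other node has at most $Y$ children. So the weak nodes contribute at most $(1+\sqrt Y)\,O(\Lambda^{-5})\|\phi\|/\sqrt\lambda$.

We conclude that $|\phi^\top\Delta f|\le O(\Lambda^{-3})\,(\phi^\top(L+\lambda^{-1}I)\phi)^{1/2}$ for every $\phi$, which proves the lemma. ∎

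### B.5 Proof of Thm. 1

The bound $O(n^2)$ is attained by $H=G$. Scaling $\varepsilon$ down by a constant changes $\Psi$ by at most a constant factor. It therefore suffices to assume $\varepsilon\le1/16$ and to prove Eq. 1 with $O(\varepsilon)$ in place of $\varepsilon$. Both sides of Eq. 1 add over connected components, so we treat each component separately, with parameters chosen from the total number of nodes.

**Step 1 (expanding the error).** Suppose that $\|E\|\le\eta\le1/2$. Put

$$T=(\lambda L)^{1/2},\qquad S=(I+\lambda L)^{-1},\qquad\tilde S=(I+\lambda L_H)^{-1},\qquad g=T\hat f_\lambda.$$

The right side of Eq. 1 is $\varepsilon^2\|g\|^2$. From $L\preceq2L_H$ we get $\|\tilde ST\|\le1$ and $\|T\tilde ST\|\le2$.

The identity $\tilde S=S-\tilde STETS$ gives $\tilde f_\lambda-\hat f_\lambda=-\tilde STEg$. Hence

$$\|\tilde f_\lambda-\hat f_\lambda\|\le\eta\|g\|,\qquad\lambda\|\tilde f_\lambda\|_{L_H}^2\le6\|g\|^2.\tag{10}$$

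Using the identity a second time gives

$$\|\tilde f_\lambda-\hat f_\lambda\|\le\|STEg\|+\eta\,\|TSTEg\|.\tag{11}$$

We first replace $G$ by an $\varepsilon$-spectral sparsifier with $O(\varepsilon^{-2})$ edges per node, using Lem. 1. By Eq. 10, it suffices to prove the guarantee for this new graph, which we again call $G$. Below we always take $\eta\le1/4$, so the final subgraph is a $\frac12$-spectral sparsifier of the original graph.

**Step 2 (the first-order term).** Let $q_0=\lceil\log_2(1/\varepsilon)\rceil$, and fix an orthonormal eigenbasis of $L$. For each of its vectors $u_i$ with eigenvalue $\mu_i>0$, impose

$$u_i^\top\Delta\bar f_{\lambda,q_0}=0\qquad\text{whenever }\varepsilon^2\le\lambda\mu_i\le\varepsilon^{-2}.$$

Apart from $O(\log(1/\varepsilon))$ bands, each band uses the first rule of B.3 throughout this range of $\lambda$, or the second rule throughout. The bands of each of these two kinds contribute a single direction. So the vectors $\bar f_{\lambda,q_0}$ in this range span a space of dimension $O(\log^2(1/\varepsilon))$, and we have imposed $O(n\log^2(1/\varepsilon))$ equations.

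For any $\lambda$, the vector $ET\bar f_{\lambda,q_0}$ is now orthogonal to every $u_i$ with $\lambda\mu_i\in[\varepsilon^2,\varepsilon^{-2}]$. On the other eigenvectors, $ST$ has eigenvalue $\sqrt{\lambda\mu_i}/(1+\lambda\mu_i)\le\varepsilon$. With Eq. 6, this gives

$$\|STEg\|\le2\varepsilon\eta\|g\|+\eta2^{-q_0}\|g\|\le\varepsilon\|g\|.$$

Apply Lem. 1 with $\eta=\sqrt\varepsilon$. Since $\|TST\|\le1$, Eq. 11 gives error at most $2\varepsilon\|g\|$ with $O(n/\varepsilon)$ edges, for arbitrary weights. If $\varepsilon^2\log n\ge1$, then $\Psi=\Omega(1/\varepsilon)$ and the proof is complete.

**Step 3 (the remainder).** Suppose now that $\varepsilon^2\log n<1$ and that the original weights lie in $[1,n/\varepsilon]$. Take

$$\eta=\tfrac15(\log n)^{-1/4},\qquad q=\Big\lceil\log_2\frac2{\varepsilon\sqrt{\log n}}\Big\rceil,\qquad\Lambda=\varepsilon^{-C''},$$

where $C''$ is a large constant.

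The replacement in Step 1 preserves eigenvalues and cuts within a factor of $2$. So the nonzero eigenvalues lie in $[1/(2n^2),\,4n^2/\varepsilon]$. The weights of a maximum spanning tree lie there too, since each tree edge is a heaviest edge of some cut. This range meets $O(\varepsilon^{-2})$ dyadic intervals, so Lem. 4 applies.

Add its equations to those of Step 2 and apply Lem. 1. For large $C''$, the resulting solution has $\|x\|_\infty\le\Lambda$. Write $\bar f=\bar f_{\lambda,q}$. Since $\|TS^{1/2}\|\le1$, Lem. 4 gives

$$\|TSTET\bar f\|=\lambda\|TS\Delta\bar f\|\le\sqrt\lambda\,\|(L+\lambda^{-1}I)^{-1/2}\Delta\bar f\|=O(1/\Lambda)\,\|g\|.$$

By Eq. 6, the second term of Eq. 11 is therefore at most $(O(1/\Lambda)+\eta^22^{-q})\|g\|=O(\varepsilon)\|g\|$. The first term is at most $\varepsilon\|g\|$, as in Step 2. The number of edges per node is

$$O\Big(\eta^{-2}+\log^2\tfrac1\varepsilon+q\log\Lambda+\sqrt{q\log n}\Big)=O(\Psi(n,\varepsilon)).\qquad∎$$
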